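# A Short Convergence Proof for a Variable Metric Bundle Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the convergence theorem of Lemaréchal and Sagastizábal for their variable metric bundle method, applied to a finite convex function on $\mathbb{R}^N$ with all cuts retained. If an infinite run has a last stability center, with a nonsingular metric, that center is optimal. If it has infinitely many centers and the diagonal quasi-Newton update is used, they form a minimizing sequence, even if the metric vanishes and the model is safeguarded. Both assertions come from the three-point inequality, and the second needs no distinction of cases. We also reprove superlinear convergence of the exact proximal variant, for a locally Lipschitz gradient and quadratic growth. An example shows that a locally Lipschitz gradient alone does not force its penalty parameter to zero.

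**Key words.** Bundle methods, convex optimization, proximal point, three-point inequality, variable metric.

**AMS Subject Classification.** Primary: 65K05. Secondary: 90C25.

## 1 Introduction

Let $f:\mathbb{R}^N\to\mathbb{R}$ be convex; it need not have a minimizer or be bounded below. After evaluating $f$ and a subgradient $g_i\in\partial f(y_i)$ at points $y_0,\dots,y_k$, a bundle method forms the *cutting-plane* model [Kel60]

$$\check f_k(y):=\max\{f(y_i)+\langle g_i,y-y_i\rangle : i=0,\dots,k\}.$$

It minimizes this model plus a quadratic penalty around a *center* $x_n$, and moves the center when $f$ has decreased enough. The method of Lemaréchal and Sagastizábal [LS94] has two special features:

- the matrix $M_n$ of the penalty comes from a quasi-Newton formula and may become singular;
- as a safeguard, the model may be truncated from below, after which it need not lie below $f$.

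Their main result, global convergence, has two parts [LS94, Theorems 11 and 12]:

(i) if there is a last center and its matrix is nonsingular, this center minimizes $f$;

(ii) if there are infinitely many centers, with the diagonal update and the safeguard, then $f(x_n)\to\inf f$.

The original proof first develops duality and differentiability for a degenerate Moreau-Yosida regularization, and deduces an approximate subgradient inequality. Part (i) then uses compactness and a bound on the subgradients. Part (ii) is split into three cases, the main one being referred to [CL93] and [HUL93].

We know no other proof of the whole statement. The sequel [LS97] proves convergence for conceptual forms only. Later analyses of the standard method include [Rus06], [PZB22, Appendix A], [DG23], [LZhe26] and [LZha26, §4]. They work with a positive penalty and a model below $f$, so they do not give (ii). They control null steps through Lipschitz or smoothness constants. On the other hand, several of them allow aggregation or give complexity bounds, neither of which we consider.

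Our proof evaluates one standard inequality at a few points. Two observations make this sufficient.

- For (i), the candidates form a Cauchy sequence. Reflecting each candidate through its predecessor then reduces the matter to the continuity of $f$, with no constant to estimate.
- For (ii), we treat *every* descent step as though it were safeguarded. This gives a single recurrence for the successive decreases of $f$, valid whether or not the penalty vanishes or the safeguard is active.

We have not seen these two arguments in the bundle literature; their standard ingredients are credited where they occur. They replace the regularization theory, the aggregate subgradients, the subgradient bound and the three cases.

Section 2 recalls the inequality, §3 applies it to the algorithm and §4 to the matrix update. Parts (i) and (ii) are proved in §5. The last section, on which nothing else depends, treats the superlinear convergence result [LS94, Theorem 14]. Its preliminary assertion, that the penalty tends to zero, needs an additional hypothesis such as the existence of a minimizer.

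## 2 A Basic Inequality

The following is the well-known three-point inequality; see for example [CT93]. Its proof does not require an invertible matrix.

**Lemma 1.** *Let $q(w)=\frac12\langle Mw,w\rangle$, with $M$ symmetric positive semidefinite, and let $\varphi:\mathbb{R}^N\to\mathbb{R}\cup\{+\infty\}$ be proper and convex. If $y$ minimizes $\psi:=\varphi+q(\cdot-x)$, then*

$$\psi(y)+q(z-y)\le\psi(z)\quad\text{for all } z .$$

*Proof.* For $t\in\,]0,1[$,

$$\psi(y)\le\psi((1-t)y+tz)\le(1-t)\psi(y)+t\psi(z)-t(1-t)\,q(z-y).$$

Subtract $(1-t)\psi(y)$, divide by $t$ and let $t\downarrow0$. □

## 3 Statement of the Algorithm

We restate Algorithm 5 of [LS94] together with its safeguard. Write $q_n(w):=\frac12\langle M_nw,w\rangle$.

**Algorithm 2.**

*Step 0 (Initialization).* Take $m\in\,]0,1[$, a point $x_0=y_0$, a number $a_0>0$, $M_0=\mathrm I$ and $n=k=0$.

*Step 1 (Candidate).* Put $\ell_n:=f(x_n)-a_n$. Take either $\varphi_k:=\check f_k$ or the *safeguarded* model $\varphi_k:=\max\{\check f_k,\ell_n\}$. Let $y_{k+1}$ be any minimizer of $\varphi_k+q_n(\cdot-x_n)$, and put

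$$\delta_k:=f(x_n)-\varphi_k(y_{k+1})-q_n(y_{k+1}-x_n).$$

*Step 2 (Descent test).* If $f(y_{k+1})\le f(x_n)-m\delta_k$, put

$$x_{n+1}:=y_{k+1},\qquad a_{n+1}:=\frac{f(x_n)-f(x_{n+1})}{m},$$

choose a symmetric positive semidefinite $M_{n+1}$, and increase $n$. This is a *descent step*; otherwise the iteration is a *null step*.

*Step 3.* Increase $k$ and return to Step 1. □

For $n\ge1$, $\ell_n$ is the level (17) of [LS94]; the number $a_0$ only serves to define $\ell_0$. The safeguard may be used at any iterations, or never.

We consider infinite runs: there is no stopping test, and each subproblem has a solution. A solution exists if $M_n$ is nonsingular. One also exists if $M_n=0$ and the safeguard is used, since a polyhedral function bounded below attains its infimum.

Besides convexity, the only properties of the cutting-plane model that we need are

$$\check f_k\le\check f_{k+1}\le f,\qquad \check f_k(y_k)=f(y_k). \tag{1}$$

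In particular $\varphi_k\le\max\{f,\ell_n\}$. Applied to Step 1, Lemma 1 reads

$$f(x_n)-\delta_k+q_n(z-y_{k+1})\le\varphi_k(z)+q_n(z-x_n)\quad\text{for all } z. \tag{2}$$

We begin by checking signs.

**Lemma 3.** *All $a_n$ and $\delta_k$ are nonnegative, and $a_n>0$ unless $x_n$ minimizes $f$.*

*Proof.* We use induction on $n$, starting from $a_0>0$. If $a_n\ge0$, then $\varphi_k(x_n)\le f(x_n)$, and (2) at $z=x_n$ gives $\delta_k\ge q_n(y_{k+1}-x_n)\ge0$. At a descent step, the test says $a_{n+1}\ge\delta_k$.

If $a_{n+1}=0$, we thus have $\delta_k=0$ and $M_n(y_{k+1}-x_n)=0$. The quadratic terms in (2) cancel, leaving $f(x_n)\le\max\{f(z),f(x_n)-a_n\}$ for all $z$. So $f(x_{n+1})=f(x_n)$ is the minimal value: by this inequality if $a_n>0$, and by the induction hypothesis otherwise. □

## 4 The Diagonal Update

In the variant (dqN) of [LS94], $M_n=\mu_n\mathrm I$ and

$$\mu_{n+1}:=\begin{cases}|v|^2/\langle v,u\rangle&\text{if }\langle v,u\rangle>0,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

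The vectors are $u=z'-z$ and $v=G(z')-G(z)$, for two arbitrary points $z,z'$. The map $G$ is defined from the conjugate $h^*$ of an arbitrary closed proper convex function $h$:

$$G(z):=\operatorname*{argmin}_g\Big[h^*(g)-\langle g,z\rangle+\frac{|g|^2}{2\mu_n}\Big]\ \text{ if }\mu_n>0,\qquad G(z):=0\ \text{ if }\mu_n=0. \tag{4}$$

This is problem (4) of [LS94] for a scalar matrix. We use only that $h^*$ is proper and convex.

**Lemma 4.** *With (dqN), $0\le\mu_{n+1}\le\mu_n$.*

*Proof.* If $\mu_n=0$, then $v=0$ and $\mu_{n+1}=0$. Otherwise, Lemma 1 applied to (4) at the point $G(z')$ gives

$$\frac{|v|^2}{2\mu_n}\le h^*(G(z'))-h^*(G(z))-\langle v,z\rangle+\frac{|G(z')|^2-|G(z)|^2}{2\mu_n}.$$

Exchange $z$ and $z'$ and add, to obtain $|v|^2/\mu_n\le\langle v,u\rangle$. □

## 5 Global Convergence

We first prove part (i). The rule that produced the matrices plays no role in it.

**Theorem 5.** *Suppose that an infinite run of Algorithm 2 has a last center $x_n$, and that $M_n$ is nonsingular. Then $x_n$ minimizes $f$.*

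*Proof.* Write $x=x_n$ and $q=q_n$, and consider the iterations made at $x$. We may assume that all of them, or none, are safeguarded: otherwise keep infinitely many of one kind and renumber them, which preserves (1). Then $\varphi_k\le\varphi_j$ for $k\le j$, and (2) at $z=y_{j+1}$ gives

$$q(y_{j+1}-y_{k+1})\le\delta_k-\delta_j. \tag{5}$$

Hence $\delta_k$ decreases to some $\delta\ge0$, and $\{y_k\}$ is a Cauchy sequence, with a limit $\bar y$.

The point $y_k$ is midway between $y_{k+1}$ and its reflection $2y_k-y_{k+1}$. By convexity of $\check f_k$ and (1),

$$2f(y_k)-f(2y_k-y_{k+1})\le\check f_k(y_{k+1})\le f(x)-\delta_k-q(y_{k+1}-x).$$

Since $f$ is continuous, we may pass to the limit here and in the failed descent tests:

$$f(x)-m\delta\le f(\bar y)\le f(x)-\delta-q(\bar y-x).$$

As $m<1$, this forces $\delta=0$ and $\bar y=x$. In the limit, (2) now gives $f(x)\le\max\{f(z),\ell_n\}$ for all $z$. If $\ell_n<f(x)$, this says that $x$ is optimal; if not, Lemma 3 does. □

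For part (ii), all we need from the update is that the penalties do not increase.

**Theorem 6.** *Suppose that Algorithm 2 generates infinitely many centers, and that $q_{n+1}\le q_n$ for all $n$, as is the case with (dqN) by Lemma 4. Then $f(x_n)\to\inf f$.*

*Proof.* The values $f(x_n)$ are nonincreasing. If the conclusion fails, there are $z$ and $\varepsilon>0$ with $f(z)\le f(x_n)-\varepsilon$ for all $n$. Then every $a_n$ is positive by Lemma 3, and the telescoping series $\sum a_n$ converges.

At the descent step from $x_n$ to $x_{n+1}$ we have $\delta_k\le a_{n+1}$. Also, $f(w)\le\ell_n$ implies $\varphi_k(w)\le\ell_n$, with or without the safeguard. So (2) gives

$$a_n-a_{n+1}\le q_n(w-x_n)-q_n(w-x_{n+1})\quad\text{whenever } f(w)\le f(x_n)-a_n. \tag{6}$$

Put $\rho_n:=q_n(z-x_n)$. For large $n$ we have $a_n\le\varepsilon$, and we can use (6) at two points.

- The point $w=z$ gives $\rho_{n+1}-a_{n+1}\le\rho_n-a_n$, because $q_{n+1}\le q_n$. Hence $\{\rho_n\}$ is bounded, say $\rho_n\le C\varepsilon^2$.
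- The point $w=x_n+(a_n/\varepsilon)(z-x_n)$, admissible by convexity, gives $a_n-a_{n+1}\le(a_n/\varepsilon)^2\rho_n$.

Therefore

$$a_{n+1}\ge a_n(1-Ca_n)\quad\text{for all large } n.$$

Take $p$ large, with $C\sum_{j\ge p}a_j\le\frac12$. Then $a_n\ge a_p\prod_{j=p}^{n-1}(1-Ca_j)\ge a_p/2>0$ for all $n>p$, which contradicts $a_n\to0$. □

**Remark 7.** Inequality (5) is classical for consecutive indices; see for example [PZB22] or [LZhe26, Lemma 2]. For general pairs it appears in the proof of [LZha26, Proposition 4.1]. Reflection is the textbook way of turning an upper bound on a convex function into a lower bound.

In Theorem 6, the choice $w=z$ is the usual distance estimate, as in [CL93], and points on the segment $[x_n,z]$ are used in [Rus06, Lemma 7.12] and [DG23]. Our addition is to choose the point of this segment according to the *previous* decrease. It then lies where $f\le\ell_n$, and there the safeguard cannot affect the estimate. □

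## 6 Speed of Convergence

Algorithm 13 of [LS94] is an idealized method in which $f$ replaces its model. For differentiable $f$, it starts from $\mu_0=1$, takes

$$x_{n+1}\in\operatorname{Argmin}\Big[f+\frac{\mu_n}{2}|\cdot-x_n|^2\Big], \tag{7}$$

and applies (3) with

$$\Delta x:=x_{n+1}-x_n,\qquad v:=\nabla f(x_{n+1})-\nabla f(x_n),\qquad u:=\Delta x+v/\mu_n. \tag{8}$$

If some $\mu_n$ is zero, $x_{n+1}$ is optimal and we keep the parameter at zero. As long as $\mu_n>0$ and $v\ne0$, the update reads

$$\frac1{\mu_{n+1}}=\frac1{\mu_n}+\frac{\langle v,\Delta x\rangle}{|v|^2}. \tag{9}$$

**Theorem 8.** *Consider the method (7), (8), (3), with $\nabla f$ locally Lipschitz.*

*(i) If $\{x_n\}$ is bounded, or if $f$ has a minimizer, then $\mu_n\to0$.*

*(ii) If there are $\bar x$ and $\alpha>0$ with $f(x)\ge f(\bar x)+\alpha|x-\bar x|^2$ for all $x$, then $f(x_n)\to f(\bar x)$ q-superlinearly.*

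*Proof.* (i) We may assume that all $\mu_n$ are positive, so that (9) always holds. If $\bar x$ is a minimizer, Lemma 1 at $z=\bar x$ gives $|x_{n+1}-\bar x|\le|x_n-\bar x|$. Thus, under either hypothesis, $|x_n|\le R$ for some $R$.

We now use the standard cocoercivity argument (compare [Nes04, Theorem 2.1.5]). Let $L>0$ be a Lipschitz constant of $\nabla f$ on the ball $|x|\le 3R$, which contains $w:=x_{n+1}-v/L$. Then

$$\begin{aligned}f(x_n)+\langle\nabla f(x_n),w-x_n\rangle\le f(w)&\le f(x_{n+1})+\langle\nabla f(x_{n+1}),w-x_{n+1}\rangle+\frac{|v|^2}{2L}\\&\le f(x_n)+\langle\nabla f(x_{n+1}),w-x_n\rangle+\frac{|v|^2}{2L}.\end{aligned}$$

Hence $\langle v,\Delta x\rangle\ge|v|^2/(2L)$, and (9) gives $1/\mu_n\ge1+n/(2L)$.

(ii) Comparing $x_{n+1}$ with $\bar x$ in (7),

$$f(x_{n+1})-f(\bar x)\le\frac{\mu_n}{2}|\bar x-x_n|^2\le\frac{\mu_n}{2\alpha}\,[f(x_n)-f(\bar x)],$$

and $\mu_n\to0$ by (i). □

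Part (ii) is the superlinear assertion of [LS94, Theorem 14], with the same hypotheses. Part (i) is narrower than the corresponding assertion there, which assumes only a locally Lipschitz gradient. The proof in [LS94] uses one Lipschitz constant for all iterations, and some further hypothesis is in fact necessary.

**Proposition 9.** *There are a convex $C^2$ function on $\mathbb{R}^2$ and a starting point for which the method (7), (8), (3) has $\inf_n\mu_n>0$.*

*Proof.* We prescribe a zigzag trajectory and then fit a function to it. Put

$$\theta_n:=\frac{(-1)^n}{n+2},\quad\gamma_n:=|\theta_n-\theta_{n+1}|\le\tfrac56,\quad r_0:=1,\quad r_{n+1}:=r_n(\cos\gamma_n-\sin^4\gamma_n).$$

The last factor lies in $]0,1[$ and equals $1-2/n^2+O(n^{-3})$. Hence $r_n$ decreases to some $r>0$, and $\sum(r_n-r)=+\infty$. Let

$$p_n:=r_n(\cos\theta_n,\sin\theta_n),\qquad c_n:=\frac{\langle p_n-p_{n+1},p_{n+1}\rangle}{|p_n-p_{n+1}|^2}.$$

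The numerator of $c_n$ is $r_nr_{n+1}\sin^4\gamma_n$ and its denominator is at least $r_n^2\sin^2\gamma_n$, so $0<c_n\le\gamma_n^2$. The increasing sequence $t_0:=1$, $t_{n+1}:=(1+c_n)t_n$ is therefore bounded.

Set $x_0:=0$ and $x_{n+1}:=x_n-t_np_{n+1}$. It suffices to find a convex $C^2$ function with $\nabla f(x_n)=p_n$ for all $n$, since (7) and (9) then hold with $\mu_n=1/t_n$.

For $i<j$ we have $|\theta_i-\theta_j|\le\gamma_i$, whence $\langle p_i,p_j\rangle\ge r_ir_j\cos\gamma_i>r_j^2$. For each $j\ge1$ we can thus choose $s_j$ with $r_j^2<s_j<\min_{i<j}\langle p_i,p_j\rangle$. Define

$$b_0:=0,\quad b_j:=b_{j-1}-t_{j-1}s_j,\quad A_i(x):=b_i+\langle p_i,x-x_i\rangle,\quad e_{ij}:=b_j-A_i(x_j).$$

Then $e_{ii}=0$, and $e_{ij}-e_{i,j-1}=t_{j-1}(\langle p_i,p_j\rangle-s_j)$ is negative for $j\le i$ and positive for $j>i$. So there is $\kappa_i\in\,]0,1]$ with $e_{ij}\ge\kappa_i$ for all $j\ne i$. Moreover,

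$$-A_i(0)=e_{i0}\ge r\sum_{j=1}^i(r_j-r_i)\to+\infty .$$

We finish with a standard smoothing of $\max_iA_i$. Since $|p_i|\le1$ and $A_i(0)\to-\infty$, the sum

$$S(x,\lambda):=\sum_{i\ge0}\Big(\max\Big\{0,\,1+\frac{A_i(x)-\lambda}{\kappa_i}\Big\}\Big)^3$$

is locally finite, hence convex and $C^2$. For fixed $x$, it decreases in $\lambda$ from $+\infty$ to $0$, with negative derivative wherever it is positive. By the implicit function theorem, $S(x,f(x))=1$ defines a $C^2$ function $f$. It is convex because its epigraph is $\{S\le1\}$. At $(x_n,b_n)$, the term $i=n$ equals $1$, while all other terms vanish together with their gradients. Thus $f(x_n)=b_n$ and $\nabla f(x_n)=p_n$. □
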